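# Selecting Newton iterates for generalized equations: sharp thresholds inside the convergence ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Ngai and Nguyen proved that a quadratically convergent Newton sequence starts from every point $x_0$ with $K\|x_0-\xi\|<1/2$. Here $\xi$ is a metrically regular solution of a generalized equation and $K$ is its Kantorovich constant. We determine how far this existence theorem can be made algorithmic, in finite dimensions and under global regularity and Lipschitz assumptions. For quadratic systems in a mixed $\ell_\infty(\ell_1)$ norm, the problem is solvable in polynomial time below the radius $1-1/\sqrt2$ and is NP-hard above it. For Euclidean norms and a range space of fixed dimension, the threshold is $\sin(\pi/8)$. Below it, the number of evaluations and proximal steps needed is independent of the number of unknowns. Above it, no such bound exists, and the problem is NP-hard. Hardness also occurs inside the ball of the $\gamma$-theorem of the same authors.

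## 1. Introduction

The local theory of Newton's method promises that a good starting point makes an equation easy to solve. Let $\xi$ be a zero of $f$, let $Df$ be $L$-Lipschitz, and set $K=L\|Df(\xi)^{-1}\|$. In 1974, Rall [12] showed that Kantorovich's hypotheses hold at $x_0$ when $K\|x_0-\xi\|<1-1/\sqrt2$. The optimal convergence radius turned out to be $2/3$ [17].

For a generalized equation
$$0\in f(x)+F(x),\tag{1.1}$$
with $f:X\to Y$ smooth and $F:X\rightrightarrows Y$ of closed graph, the Newton iteration reads
$$0\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{1.2}$$
Under strong regularity the iterate is locally unique, and Ferreira and Silva [7] recovered the classical radii. Adly, Ngai and Nguyen [1] assumed only metric regularity. Their Theorems 3.1 and 4.2 provide a quadratically convergent sequence when $K\|x_0-\xi\|<1/2$ and when $\gamma\|x_0-\xi\|<(3-\sqrt7)/2$, respectively. In this setting (1.2) may have many solutions, and the proofs in [1] pick one near the unknown point $\xi$.

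The usual computable choice is a shortest step, whose convergence has been studied since Robinson [15]; see [11,13], and [5] for more general selections. As for lower bounds, Yudin and Gasnikov [20] count the iterations of Gauss–Newton methods in terms of the initial residual. Su, Zhang and Zhao [19] obtain exponential query bounds for nondegenerate stationary points on a restricted domain. These bounds do not concern the local convergence ball.

We ask from what distance a solution can be found by *any* efficient method. The answer is strictly smaller than the radius in [1], so computing even the first iterate of the sequences in [1] is NP-hard. This has no counterpart for invertible derivatives, where Newton's method is an algorithm on its whole ball.

Section 2 fixes the setting. Section 3 shows that Rall's radius $1-1/\sqrt2\approx0.293$ is the exact threshold for quadratic systems in a mixed norm. Section 4 establishes the Euclidean threshold $\sin(\pi/8)\approx0.383$ for fixed $\dim Y$, by an algorithm that reaches farther than shortest steps. Section 5 treats Smale's condition.

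## 2. Preliminaries

All spaces are real, normed and finite-dimensional, and $F$ always has closed graph. We write $\operatorname{res}(x)=d(0,f(x)+F(x))$. A *shortest-step sequence* takes for $x_{k+1}$ a solution of (1.2) nearest to $x_k$. Quadratic convergence means R-quadratic convergence.

A mapping $T:X\rightrightarrows Y$ is *$\tau$-regular* if
$$d(x,T^{-1}(y))\le\tau\, d(y,T(x))\quad\text{for all }(x,y)\in X\times Y.$$
Our basic hypothesis is the following.

**(H)** The point $\xi$ solves (1.1), $Df(\xi)+F$ is $\tau$-regular, and $Df$ is $L$-Lipschitz on $X$. We put $K=\tau L>0$.

An algorithm receives $x_0,\tau,L$ and the promise that some $\xi$ satisfies (H) with $K\|x_0-\xi\|\le\kappa$. It may approach any solution. The assumptions in [1] are local, and their global form only strengthens our lower bounds.

We use two known results. The first is Milyutin's perturbation theorem, obtained for instance by letting the radii tend to infinity in [1, Theorem 2.4].

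**Theorem 2.1.** *If $T$ is $\tau$-regular with closed graph, and $A$ is linear with $\tau\|A\|<1$, then $T+A$ is $\tau/(1-\tau\|A\|)$-regular.*

A *Label Cover instance* consists of a biregular bipartite graph $(U,V,E)$, a finite alphabet $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ for $uv\in E$. A labeling $(a_w)_{w\in U\cup V}$ satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$. The *value* is the largest fraction of edges satisfied by a labeling. The symbol $\mathbb E$ denotes a uniform average.

**Theorem 2.2** ([2,14]; see [6] for biregularity). *For every $\nu>0$ there is an alphabet for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\nu$.*

## 3. A threshold of Kantorovich's type in normed spaces

By a *quadratic system* we mean (1.1) with $F\equiv\{0\}$ and $f$ a rational polynomial map of degree at most two. The space $Y$ carries the maximum norm. The variables are partitioned into blocks, and $\|x\|$ is the largest $\ell_1$ norm of a block. The data $x_0,\tau,L$ are rational. A shortest step is then a linear program.

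**Theorem 3.1.** *Fix $\kappa<1-1/\sqrt2$. Suppose that (H) holds with $K\|x_0-\xi\|\le\kappa$. Then every shortest-step sequence is well defined and converges quadratically to a solution. For quadratic systems, a point with $\|f(x)\|\le\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

This is Rall's argument adapted to metric regularity. We give it in the majorant form of Wang [18], which will be needed again.

**Lemma 3.2.** *Let $h\in C^2[0,\bar t\,]$ satisfy $h(0)=0$, $h'(0)=1$, $h'(\bar t)=0$ and $h''<0$. Let $\xi$ solve (1.1), let $Df(\xi)+F$ be $\tau$-regular, and assume that*
$$\tau\|Df(x')-Df(x)\|\le h'(t)-h'(t')$$
*whenever $\|x-\xi\|\le t$, $\|x'-x\|\le t'-t$ and $t'\le\bar t$. Let $t_0=\|x_0-\xi\|<\bar t$ and $b=\min\{h(t_0),\tau\operatorname{res}(x_0)\}$. If $h(t_0)+b<h(\bar t)$, then every shortest-step sequence is well defined and converges quadratically to a solution.*

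**Proof.** The function $\psi=h(t_0)+b-h$ is convex and decreasing, with a simple zero $t^*<\bar t$. Its Newton sequence $t_{k+1}=t_k+\psi(t_k)/h'(t_k)$ increases quadratically to $t^*$. By Theorem 2.1, $Df(x)+F$ is $\tau/h'(t)$-regular when $\|x-\xi\|\le t<\bar t$.

Integration gives
$$\tau\|f(\xi)-f(x_0)-Df(x_0)(\xi-x_0)\|\le h(t_0)-t_0h'(t_0).$$
Hence (1.2) with $k=0$ has a solution $x'$ such that
$$\|x'-\xi\|\le h(t_0)/h'(t_0)-t_0.\tag{3.1}$$
The first step is therefore no longer than $h(t_0)/h'(t_0)$. It is also no longer than $\tau\operatorname{res}(x_0)/h'(t_0)$, so $\|x_1-x_0\|\le t_1-t_0$.

Suppose that $\|x_j-x_{j-1}\|\le t_j-t_{j-1}$ for $1\le j\le k$. Then $\|x_k-\xi\|\le t_k$, and
$$\tau\operatorname{res}(x_k)\le\int_{t_{k-1}}^{t_k}\big(h'(t_{k-1})-h'(s)\big)\,ds=\psi(t_k).$$
Thus $x_{k+1}$ exists and $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$. The sequence converges with error at most $t^*-t_k$, and its limit solves (1.1) because $\operatorname{gph}F$ is closed. □

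**Proof of Theorem 3.1.** Take $h(t)=t-Kt^2/2$. The condition $2h(t_0)<h(1/K)$ holds when $Kt_0<1-1/\sqrt2$, which proves the first assertion.

For the second, we must control the size of the numbers. We have $Kt^*\le1-2\vartheta$ for some $\vartheta=\vartheta(\kappa)>0$, and $K\psi(t_k)\le K(t^*-t_k)\le2^{-k}$. So $u_k=K\tau\|f(x_k)\|/\vartheta^2$ is at most $1/8$ after a number of exact steps depending only on $\kappa$.

While $K\|x_k-\xi\|\le1-\vartheta$, an exact step has length at most $\vartheta u_k/K$ and gives $u_{k+1}\le u_k^2/2$. As long as $\|f(x_k)\|>\varepsilon$, rounding to a fixed polynomial number of bits at most doubles these two bounds. The rounded iterates therefore stay in that ball and reach the required accuracy in polynomial time. □

The next theorem shows that no efficient method does better, unless P = NP.

**Theorem 3.3.** *For every $\kappa>1-1/\sqrt2$ there is $\eta>0$ such that it is NP-hard to distinguish the following two kinds of quadratic systems:*

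(a) *some $\xi$ satisfies (H) with $K\|x_0-\xi\|\le\kappa$;*

(b) *$\|f(x)\|>\eta$ for every $x\in X$.*

**Proof.** Choose a rational $r$ with $1-1/\sqrt2<r<\min\{\kappa,1/2\}$. Choose an integer $M\ge2$ such that $\tau=1+2/M$ satisfies $\tau r\le\kappa$. Put
$$\Delta=\tfrac12-(1-r)^2>0,\qquad \eta=\Delta/10,\qquad\nu=\Delta/100,$$
and take an instance from Theorem 2.2.

Introduce a block $x_w\in\mathbb R^\Sigma$ for each vertex $w$. Add singleton blocks $z$ and $t_j$, where $j=(w,\epsilon)$ ranges over vertices $w$ and sign vectors $\epsilon\in\{\pm1\}^\Sigma$. Write
$$z_w=\sum_a x_{w,a},\qquad \ell_j=\langle\epsilon,x_w\rangle,\qquad P=\mathbb E_{uv}\sum_a x_{u,a}\,x_{v,\pi_{uv}(a)}.$$
The form $P$ is the usual quadratic encoding of a two-prover game [3]. Let $x_0=0$, and let $f$ have the components
$$\begin{aligned}
f_0&=r-\tfrac12r^2-(1-r)z+\tfrac12\mathbb E_{uv}z_uz_v-P,\\
f_w&=M(z_w-z),\\
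f_j&=\tfrac14\big(\ell_j^2+(t_j+4)^2-16\big).
\end{aligned}$$
Since $\Sigma$ is fixed, the system has polynomial size.

The quadratic part of $f_0$ has the form $\frac12\mathbb E_{uv}\sum_{a,b}\pm x_{u,a}x_{v,b}$, so $\|D^2f_0\|\le1$. Also $\|D^2f_j\|\le1$. We may thus take $L=1$.

*Value $1$.* Let $(a_w)$ satisfy all edges, and let $\mathbf e_a$ denote the coordinate vectors. Define $\xi$ by
$$x_w=r\mathbf e_{a_w},\qquad z=r,\qquad t_j=\sqrt{16-r^2}-4.$$
Then $f(\xi)=0$ and $\|\xi\|=r$.

Given $y$ with $\|y\|\le1$, we solve $Df(\xi)d=y$. The choice $d_z=\alpha$, $d_w=(\alpha+y_w/M)\mathbf e_{a_w}$ satisfies the equations indexed by $w$. The equation indexed by $0$ becomes
$$-\alpha-\frac r{2M}\mathbb E_{uv}(y_u+y_v)=y_0.$$
Hence $|\alpha|\le1+r/M$, and all these blocks have norm at most $\tau\le2$. The remaining equations determine $d_{t_j}$, with $|d_{t_j}|\le(2+r\tau)/3\le1$. So $Df(\xi)$ is $\tau$-regular, and (a) holds.

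*Value at most $\nu$.* Suppose that $\|f(x)\|\le\eta$. The components $f_j$ give $\|x_w\|_1^2\le20$. Label each vertex $w$ independently, choosing $a$ with probability at least $|x_{w,a}|/\sqrt{20}$. This shows that $|P|\le20\nu$.

The components $f_w$ give $|z_w-z|\le\eta$, whence $|z_uz_v-z^2|\le11\eta$. Consequently
$$f_0\ge\Delta+\tfrac12(z-1+r)^2-6\eta-20\nu\ge2\eta,$$
a contradiction. Thus (b) holds. □

**Remark 3.4.** Take $\kappa=1/3$. The systems in case (a) satisfy all assumptions of [1, Theorem 3.1]. The first iterate provided by that theorem obeys $K\|x_1-\xi\|\le1/6$. From any point within $1/(12K)$ of it, Theorem 3.1 certifies in polynomial time that (b) fails. Approximating this iterate is therefore NP-hard, although (1.2) is only a linear system.

## 4. A threshold of Kantorovich's type in Euclidean spaces

In this section $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean, with norms $|\cdot|$. We count two kinds of operations:

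- an *evaluation* of $f$ and $Df$ at a point;
- a *proximal step*, which minimizes $|x-x'|^2+\mu|y+Bx-y'|^2$ over $(x,y)\in\operatorname{gph}F$ up to a prescribed additive tolerance, for given $x',y'$, a matrix $B$ and a weight $\mu>0$.

The second is the Levenberg–Marquardt version of (1.2).

**Theorem 4.1.** *Let $m\ge1$, $0<\kappa<\sin(\pi/8)$ and $\varepsilon>0$. There are a number $N=N(m,\kappa,\varepsilon)$ and a deterministic real-number algorithm with the following property. For every $n$, it uses at most $N$ evaluations and proximal steps and $Nn$ further elementary operations, and returns at most $N$ points. If (H) holds with $K|x_0-\xi|\le\kappa$, then one of these points satisfies $K\tau\operatorname{res}(x)\le\varepsilon$, and every shortest-step sequence starting there converges quadratically to a solution.*

The algorithm maintains estimates of $\xi$ and $Df(\xi)$ and follows a homotopy. If a computed vector correlates with the error of an estimate, that estimate can be improved. Otherwise orthogonality sharpens the usual bounds enough to complete the homotopy.

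Put
$$r=\sin\frac\pi8,\quad \beta=\cos\frac\pi8,\quad z=r+\frac\beta2,\quad D=\beta^2-z^2,\quad c(s)=\frac{(\beta-s)^2}{r^2}.$$
The identity $\beta^2-r^2=2\beta r$ gives $D=(1-c(z))r^2\approx0.140$. After rescaling $X$ and $Y$, we may assume that
$$L=1,\qquad |x_0-\xi|\le r,\qquad\tau=\kappa/r<1.$$

We need three lemmas. The first is an interpolation inequality from [16].

**Lemma 4.2.** *If $\phi:X\to\mathbb R$ has $1$-Lipschitz gradient, then for all $x,e\in X$,*
$$\phi(x)-\phi(e)\le\tfrac12\langle\nabla\phi(x)+\nabla\phi(e),x-e\rangle+\tfrac14\big(|x-e|^2-|\nabla\phi(x)-\nabla\phi(e)|^2\big).$$

**Proof.** Compare the upper Taylor bound based at $e$ with the lower Taylor bound based at $x$, at the point $\frac12(x+e+\nabla\phi(x)-\nabla\phi(e))$. □

**Lemma 4.3.** *Let $t\in[z,\beta]$, and let real numbers $\theta,k,p,q,\varphi$ satisfy*
$$\begin{gathered}
0\le\theta\le r,\qquad |k|\le r\theta/2,\qquad \theta^2+p^2+q^2\le t^2+r^2,\\
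\varphi-k\le\tfrac12pt+\tfrac14(t^2+r^2-\theta^2-p^2-q^2).
\end{gathered}\tag{4.1}$$
*Then:*

(i) $\sqrt{p^2+q^2}+2(\beta-t)|k|/r^2\le\sqrt{1-\theta^2}$;

(ii) *if $t=z$, then* $\frac2\beta(\varphi-c(z)k)\le\sqrt{1-\theta^2-q^2}$.

**Proof.** For $s\ge r$, the inequality $(r^2-\theta^2)(s^2-\theta^2)\ge0$ gives $\theta\sqrt{s^2+r^2-\theta^2}\le rs$. Using this with $s=t$ and $s=\beta$, we obtain
$$\sqrt{1-\theta^2}-\sqrt{t^2+r^2-\theta^2}=\frac{\beta^2-t^2}{\sqrt{1-\theta^2}+\sqrt{t^2+r^2-\theta^2}}\ge\frac{(\beta-t)\theta}{r}.$$
This proves (i).

For (ii), put $T=1-\theta^2-q^2$. Then $p^2\le T-D$, and
$$\varphi-c(z)k\le S:=\frac{pz}2+\frac{T-D-p^2}4+\frac{D\theta}{2r}.$$
As a function of $p$, the expression $S$ increases up to its maximum at $p=z$. If $T\le\beta^2$, then $\sqrt{T-D}\le z$, and the Cauchy–Schwarz inequality yields
$$S\le\tfrac12\big(z\sqrt{T-D}+D\big)\le\tfrac12\beta\sqrt T.$$
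If $T>\beta^2$, then
$$S\le\tfrac12\beta\sqrt T+\tfrac14(\sqrt T-\beta)^2-\tfrac12D(1-\theta/r).$$
Here $0<\sqrt T-\beta\le(r^2-\theta^2)/(2\beta)\le(r^2/\beta)(1-\theta/r)$. Since $r^4/\beta^2<2D$, we again have $S\le\frac12\beta\sqrt T$. □

We now describe one *run* of the homotopy. Its parameters are $M$, $\Lambda$ and $\delta$, chosen in this order. Its data are a point $\bar x$, a matrix $B$ and vectors $y_0,y_1\in Y$. Define
$$\tilde f(x)=f(\bar x+x)-y_0-Bx,\qquad \Gamma=\{(x,y):-y\in y_0+Bx+F(\bar x+x)\}.$$
On $\Gamma$ we have $\operatorname{res}(\bar x+x)\le|\tilde f(x)-y|$. For $s\in[r,\beta]$, put $a(s)=\min\{1,2(s-r)/\beta\}$ and $\hat s=\max\{s,z\}$, and let
$$\begin{aligned}
g(s,x)&=a(s)\big[\tilde f(\hat sx/s)-c(\hat s)y_1\big],\\
\Pi(s,x,y)&=-s+\tfrac M2|g(s,x)-y|^2+\tfrac M2(|x|-s)_+^2.
\end{aligned}$$
Thus $g(r,\cdot)=0$ and $g(\beta,\cdot)=\tilde f$.

The run starts with $s=r$ and a $\delta$-minimizer $(x,y)$ of $|x|^2+M^2|y|^2$ on $\Gamma$. It has two stages, on the intervals $I=[r,z]$ and $I=[z,\beta]$. At the current point $\omega=(s,x,y)$, it computes a $\delta$-minimizer $\omega'\in I\times\Gamma$ of
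$$Q_\omega(\omega')=\langle\nabla\Pi(\omega),\omega'-\omega\rangle+\tfrac\Lambda2|\omega'-\omega|^2,$$
with derivatives in $s$ taken within $I$. This costs one evaluation and one proximal step.

If $Q_\omega(\omega')\le-\delta$, the run moves to $\omega'$. Otherwise the stage stops at $\omega$. In any case a stage is cut off after $\lceil1/\delta\rceil+1$ iterations. A stage *succeeds* if it stops with $s\ge\max I-\sqrt\delta$. If the first stage succeeds, we reset $s=z$ and perform the second.

The *test vectors* of the run are the rows of $D\tilde f(0)$ and, at each stopping point, the vector $x$ and the rows of $D\tilde f(\hat sx/s)$.

For the analysis, put $e=\xi-\bar x$ and $H=Df(\xi)-B$, and let $\|\cdot\|_F$ be the Frobenius norm. Call the run *admissible* if
$$|e|\le r,\qquad\|H\|_F\le r\sqrt m,\qquad|\tilde f(e)|\le\delta,\qquad|y_1+He/2|\le\delta.\tag{4.2}$$
Call it *orthogonal* if $|\langle e,v\rangle|\le\delta|v|$ and $|(Hv)_i|\le\delta|v|$ for every test vector $v$ and every $i\le m$.

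**Lemma 4.4.** *For every $M\ge M_0(m,\tau)$ there is $\Lambda=\Lambda(m,M)$ such that, if $\delta\le\delta_0(m,M)$, both stages of every admissible orthogonal run succeed. The final point satisfies*
$$|g(s,x)-y|\le\sqrt{2/M},\qquad |x|\le s+\sqrt{2/M}.\tag{4.3}$$

**Proof.** All constants below may depend on $m$, but not on $n$ or on the instance. Note that $D\tilde f(e)=H$ and $(e,\tilde f(e))\in\Gamma$. Hence the starting point has $|x|^2+M^2|y|^2\le r^2+M^2\delta^2+\delta$, and $\Pi\le-1/4$ there when $M\ge5$ and $\delta$ is small.

On the set $\{\Pi\le0\}$, the estimates (4.3) hold. By (4.2) this set is uniformly bounded. On its unit neighborhood in $I\times X\times Y$, the gradient $\nabla\Pi$ is bounded and Lipschitz, with constants depending on $M$. Take $\Lambda$ larger than twice both constants. Then each accepted step has length at most $1$ and lowers $\Pi$ by at least $\delta$.

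Resetting $s$ changes $\Pi$ by $O_M(\sqrt\delta)$. So $-1\le\Pi\le0$ throughout, the cutoff is not needed, and every stopping point satisfies
$$Q_\omega\ge-2\delta\quad\text{on }I\times\Gamma.\tag{4.4}$$

Choose $\delta_0$ so that all terms $O_M(\sqrt\delta)$ in this proof are at most $1/M$. Suppose that some stage fails along a sequence of runs with $M\to\infty$. At its stopping point, put
$$\lambda_0=M(g-y),\qquad\sigma_0=M(|x|-s)_+,\qquad v=x/|x|,$$
where $v$ is any unit vector if $x=0$. Testing (4.4) at $(s+\sqrt\delta,x,y)$ gives $\langle\lambda_0,\partial_sg\rangle\ge\sigma_0+1-o(1)$. Since $\partial_sg$ is bounded, $|\lambda_0|$ is bounded away from zero. With $\lambda=\lambda_0/|\lambda_0|$ and $\sigma=\sigma_0/|\lambda_0|$, we obtain
$$0\le\sigma\le\langle\lambda,\partial_sg\rangle.\tag{4.5}$$

The relation $(x,y)\in\Gamma$ means that $Hx-y\in y_0+Df(\xi)x+F(\bar x+x)$. By regularity, there is $d$ with $|d|\le\tau\sqrt\delta$ such that $(x+d,\,y+\sqrt\delta\lambda+Hd)\in\Gamma$. Testing (4.4) at this point gives
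$$\tau\,|\mu P+\sigma v-H^*\lambda|\ge1-o(1),\tag{4.6}$$
where $\hat x=\hat sx/s$, $P=D\tilde f(\hat x)^*\lambda$ and $\mu=a(s)\hat s/s\in[0,1]$. Set
$$\theta=|H^*\lambda|,\quad k=\langle\lambda,y_1\rangle,\quad p=\langle P,v\rangle,\quad q=|P-pv|,\quad\varphi=\langle\lambda,\tilde f(\hat x)\rangle.$$

By orthogonality, each of $x$, $P$ and $D\tilde f(0)^*\lambda$ has inner product $o(1)$ with both $e$ and $H^*\lambda$. The Lipschitz bounds $|D\tilde f(0)^*\lambda-H^*\lambda|\le|e|$ and $|P-H^*\lambda|\le|\hat x-e|$ therefore yield
$$\theta\le r+o(1),\qquad\theta^2+p^2+q^2\le\hat s^2+r^2+o(1).$$
In particular $|\mu P-H^*\lambda|\le1+o(1)$. As $\tau<1$, inequality (4.6) forces $\sigma>0$ for large $M$. Hence $|x|=s+o(1)$ and $\langle v,H^*\lambda\rangle=o(1)$.

By (4.2), $k=-\frac12\langle H^*\lambda,e\rangle+o(1)$. Apply Lemma 4.2 to $\langle\lambda,\tilde f\rangle$ at $\hat x$ and $e$. Then pass to a subsequence on which the stage is fixed and all our bounded scalars converge. The limits satisfy (4.1) with $t=\hat s$, and (4.6) becomes
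$$(\mu p+\sigma)^2+\mu^2q^2+\theta^2\ge\tau^{-2}>1.\tag{4.7}$$

In the second stage, $\mu=1$ and (4.5) reads $0\le\sigma\le2(\beta-s)k/r^2$. Then Lemma 4.3(i) contradicts (4.7).

In the first stage, the limit of (4.5) is
$$\mu p\le\mu p+\sigma\le\tfrac2\beta(\varphi-c(z)k).$$
Since $p^2\le1-\theta^2-q^2$, Lemma 4.3(ii) gives $(\mu p+\sigma)^2\le1-\theta^2-q^2$. This also contradicts (4.7). □

**Proof of Theorem 4.1.** We produce an admissible orthogonal run by an energy argument of the kind used for the weak regularity lemma [8].

Build a tree of pairs $(\bar x,B)$ with root $(x_0,Df(x_0))$. At each node, perform a run for every choice of $y_0-f(\bar x)$ and $y_1$ in a fixed finite $\delta$-net of the ball of radius $\sqrt m$ in $Y$. For every nonzero test vector of these runs, normalized to a unit vector $v$, create the children
$$(\bar x\pm\delta v,\,B),\qquad(\bar x,\,B\pm\delta\mathbf e_iv^{\mathsf T}),\quad i\le m.$$
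Explore the tree to depth $\lceil(m+1)/\delta^2\rceil$, and return the final point $\bar x+x$ of every run. The numbers of nodes, runs and iterations do not depend on $n$.

The root satisfies the first two conditions in (4.2). At any node satisfying them,
$$|He/2|\le\sqrt m,\qquad|f(\xi)-Be-f(\bar x)|\le|He|+|e|^2/2\le\sqrt m,$$
so one of its runs is admissible. If that run is not orthogonal, some child lowers one of $|e|^2$ and $\|H\|_F^2$ by more than $\delta^2$ and leaves the other unchanged. This can happen at most $(m+1)r^2/\delta^2$ times. Hence some run is both admissible and orthogonal.

By Lemma 4.4, its final point satisfies, as $M\to\infty$,
$$\operatorname{res}(\bar x+x)=o(1),\qquad|\bar x+x-\xi|^2=|x-e|^2\le\beta^2+r^2+o(1)=1+o(1).$$
For $h(t)=t-\tau t^2/2$ we have $\bar t=1/\tau>1$. Thus Lemma 3.2 applies at this point once $M$ is large in terms of $m$ and $\kappa$. Enlarging $M$ in terms of $\varepsilon$ gives the residual bound. □

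The constant cannot be increased, even for one inequality on the nonnegative orthant.

**Theorem 4.5.** *Let $\kappa>\sin(\pi/8)$, $m=1$ and $x_0=0$. Let $F(x)=[-|x|,\infty)$ for $x\ge0$, and $F(x)=\emptyset$ otherwise. There is $\eta>0$ with the following properties.*

(i) *For a class of functions $f$ whose values and gradients are computable to any precision in polynomial time, it is NP-hard to distinguish instances satisfying (H) with $K|\xi|\le\kappa$ from instances with $\operatorname{res}>\eta$ everywhere.*

(ii) *Suppose that a deterministic algorithm accesses $f$ only by evaluations and, whenever (H) holds with $K|\xi|\le\kappa$, returns a list containing a point with $\operatorname{res}\le\eta$. Then its number of evaluations plus the length of its list is $\Omega(n)$ in the worst case.*

*In both statements, $\tau$ and $L$ can be fixed in terms of $\kappa$.*

Since $\tan(\pi/8)=\sqrt2-1$, we can choose rational numbers $\rho\in(\sqrt2-1,1)$, $\alpha\in(0,\rho/2)$ and $\tau$ such that
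$$c_0:=\rho-\tfrac12\rho^2+(\rho-\alpha)^2>\tfrac12,\qquad\big(1+(\rho-2\alpha)^2\big)^{-1/2}\le\tau<\kappa/\rho.$$
Put $\eta=\frac12(c_0-\frac12)$. For a closed convex set $C\ni0$, define
$$\Theta(x)=\min_w\{2d(w,C)+|x-w|^2\},\qquad f_C(x)=c_0+\tfrac12|x|^2-\Theta(x).$$
Explicitly, $\Theta=d(\cdot,C)^2$ where $d(\cdot,C)\le1$, and $\Theta=2d(\cdot,C)-1$ elsewhere.

**Lemma 4.6.** *The gradient of $f_C$ is $1$-Lipschitz. Moreover:*

(a) *if a unit vector $\zeta\ge0$ satisfies $\alpha\zeta\in C\subset\{x:\langle\zeta,x\rangle\le\alpha\}$, then $\xi=\rho\zeta$ satisfies (H) with $L=1$;*

(b) *if $C$ contains the ball of radius $2$ about the origin, then $\operatorname{res}\ge2\eta$ everywhere.*

**Proof.** The function $\Theta$ is twice the Moreau envelope of $d(\cdot,C)$. Hence $\nabla f_C=2\operatorname{prox}_{d(\cdot,C)}-\mathrm{Id}$, which is nonexpansive.

(a) The projection of $\xi$ onto $C$ is $\alpha\zeta$. So $f_C(\xi)=|\xi|$ and $\nabla f_C(\xi)=-t\zeta$, where $t=\rho-2\alpha>0$. The relation $y\in Df_C(\xi)x+F(x)$ means that
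$$x\ge0,\qquad|x|+t\langle\zeta,x\rangle\ge-y.$$
At any $x\ge0$, the convex function on the left has a subgradient $v+t\zeta$ with $v\ge0$ and $|v|=1$. Its norm is at least $\sqrt{1+t^2}\ge1/\tau$. Moving in this direction keeps $x$ in the orthant and raises the function at rate at least $1/\tau$. This proves $\tau$-regularity.

(b) We have $\Theta(x)\le2(|x|-2)_+\le\frac12(|x|-1)^2$. Therefore $f_C(x)-|x|\ge c_0-\frac12$. □

**Proof of Theorem 4.5.** (i) We use a gap for the inradius of a polyhedron, in the spirit of [4]. Given a Label Cover instance, equip $\mathbb R^{U\times\Sigma}$ with the Euclidean norm $|x|^2=\mathbb E_u\|x_u\|_2^2$. Let
$$G(x)=\mathbb E_v\max_b\ \mathbb E_{u\sim v}\max_{a:\,\pi_{uv}(a)=b}(x_{u,a})_+,\qquad C=\{G\le\alpha\},$$
where an empty maximum is $0$. With auxiliary variables for the maxima, projection onto $C$ is a convex quadratic program of polynomial size. Hence $f_C$ and $\nabla f_C$ are computable in polynomial time [9].

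If the value is $1$, let $\zeta$ be the indicator vector on $U\times\Sigma$ of a labeling satisfying all edges. Then $|\zeta|=1$, $G(\zeta)\le1$ and $G\ge\langle\zeta,\cdot\rangle$. So Lemma 4.6(a) applies.

Now suppose that the value is at most $\nu$, and let $|x|\le2$ and $R\ge1$. Put $S_u=\{a:x_{u,a}>1/R\}$ if $\|x_u\|_2\le R$, and $S_u=\emptyset$ otherwise. Then $S_u$ has at most $R^4$ elements, and
$$(x_{u,a})_+\le1/R+\|x_u\|_2^2/R+R\,\mathbf 1_{a\in S_u}.$$
For any labels $(b_v)$, at most a fraction $R^4\nu$ of the edges have $b_v\in\pi_{uv}(S_u)$, as one sees by drawing $a_u$ uniformly from each nonempty $S_u$. Thus $G(x)\le5/R+R^5\nu$. Choose $R$ and then $\nu$ to make this at most $\alpha$. Lemma 4.6(b) and Theorem 2.2 now prove (i).

(ii) We hide a perturbation in an unexplored direction, a standard device [10] also used in [19]. Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $i\le n$, take $C=\{x:x_i\le\alpha\}$ and
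$$f_i(x)=c_0+\tfrac12|x|^2-\chi(|x|/R)\,\Theta(x),\qquad R\ge1.$$
We have $0\le\Theta\le2|x|$, $|\nabla\Theta|\le2$, and $0\preceq D^2\Theta\preceq2\,\mathrm{Id}$ almost everywhere. So $\nabla f_i$ has Lipschitz constant $L=1+O(1/R)$. Fix $R$ with $\tau L\rho\le\kappa$. By Lemma 4.6(a), every $f_i$ satisfies the promise.

Answer all evaluations according to $c_0+\frac12|x|^2$. A point of norm less than $2R$ has at most $4R^2/\alpha^2$ coordinates exceeding $\alpha$. If fewer than $n\alpha^2/(4R^2)$ points are queried or returned, some $f_i$ agrees with $c_0+\frac12|x|^2$ to first order at all of them. For this $f_i$, every returned point has residual at least $2\eta$. □

**Remark 4.7.** The difficulty in (i) does not lie in the proximal steps. For this $F$, such a step minimizes over $x\ge0$ an explicit function of $\langle x',x\rangle$, $Bx$ and $|x|$. Confining the first two quantities to a small square gives a polyhedron whose vertices and extreme rays have boundedly many nonzero entries. Listing these and solving one convex quadratic program gives the range of $|x|$ on it. A grid search therefore performs the step in polynomial time for bounded data and fixed tolerance.

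**Remark 4.8.** The functions $f_C$ are of class $C^{1,1}$, whereas [1] assumes $C^2$. This does not affect the existence of a good Newton sequence. Under (H), estimate (3.1) gives an iterate within $Kt_0^2/(2(1-Kt_0))$ of $\xi$, which is at most $t_0/2$ when $Kt_0<1/2$.

## 5. Bounds of Smale's type

Let $\xi$ solve (1.1), and let $Df(\xi)+F$ be $\tau$-regular. Assume that $f$ is analytic on the open ball of radius $1/\gamma$ about $\xi$, where $\gamma>0$ satisfies
$$\tau\|D^kf(\xi)\|/k!\le\gamma^{k-1},\qquad k\ge2.$$
The constant in [1, Theorem 4.2] is $(3-\sqrt7)/2\approx0.177$. Put
$$\rho_*=\frac{5-2\sqrt2-\sqrt{12\sqrt2-15}}8\approx0.096.$$

**Theorem 5.1.**

(i) *If $\gamma\|x_0-\xi\|<\rho_*$, every shortest-step sequence converges quadratically to a solution.*

(ii) *For every $\rho\in(\rho_*,1-1/\sqrt2)$ there is an example with $X=Y=\mathbb R$ and $\gamma|x_0-\xi|=\rho$ in which the shortest-step iteration breaks down.*

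(iii) *For quadratic systems with given $\tau,\gamma$ and the promise $\gamma\|x_0-\xi\|\le\rho$, approximate solution takes polynomial time for each fixed $\rho<(2-\sqrt2)/4\approx0.146$, and is NP-hard for each larger $\rho$.*

**Proof.** (i) The Taylor series at $\xi$ gives $\tau\|D^2f(x)\|\le2\gamma/(1-\gamma\|x-\xi\|)^3$. So Lemma 3.2 applies with
$$h(t)=t-\frac{\gamma t^2}{1-\gamma t},\qquad\gamma\bar t=1-\frac1{\sqrt2},\qquad\gamma h(\bar t)=3-2\sqrt2.$$
For $t_0<\bar t$, the inequality $2h(t_0)<h(\bar t)$ is equivalent to $\gamma t_0<\rho_*$.

(ii) Take $\gamma=\tau=1$, $f=h$, $\xi=0$, $x_0=\rho$ and $F\equiv\{0,-c\}$. Fix $c_1$ with $h(\bar t)<c_1<2h(\rho)$, and let $c$ range over $J=[h(\bar t),c_1]$. On $[\rho,\bar t)$, the shorter of the two Newton steps is
$$x\mapsto x+\frac{c-h(x)}{h'(x)}.$$
For $c=h(\bar t)$, all iterates stay below $\bar t$ by strict concavity. For $c=c_1$, they increase by at least $c_1-h(\bar t)$ until they reach or pass $\bar t$.

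Let $k$ be least such that $x_k\ge\bar t$ for some $c\in J$. Then $x_k$ is continuous on $J$, so $x_k=\bar t$ for some $c>h(\bar t)$. At this point $Df=0$ and $0\notin f+F$, so (1.2) has no solution.

(iii) For quadratic $f$, the assumption on $\gamma$ is equivalent to (H) with $K=2\gamma$. Apply Theorems 3.1 and 3.3. □

**Remark 5.2.** Part (i) is a routine use of the majorant in [18], and no novelty is claimed for the value $\rho_*$. Part (ii) shows that this value is optimal for shortest steps. Part (iii) shows that no polynomial-time selection rule attains the constant of [1, Theorem 4.2], unless P = NP.

## 6. Concluding remarks

Under metric regularity, a convergent Newton sequence can exist in a region where it is NP-hard to find one. We located the boundary at $1-1/\sqrt2$ for quadratic systems in the mixed norm, and at $\sin(\pi/8)$ for Euclidean problems with fixed $\dim Y$ and access to proximal steps.

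Two constants remain undetermined. The first is the Euclidean threshold when $\dim Y$ grows: shortest steps succeed below $1-1/\sqrt2$, and hardness holds above $\sin(\pi/8)$. The second is the best effective $\gamma$-constant for general analytic maps, where the corresponding bounds are $\rho_*$ and $(2-\sqrt2)/4$.
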